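# Detectable jumps of unknown direction in smooth Gaussian processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shift in the mean of a densely sampled Gaussian process is known to be easier to detect when the process is smoother. We ask whether one can then tell if the mean went up or down. For Matérn covariances one can, at the known detection rate. For smoother processes there is a wide range of jumps that are detected with probability tending to one, while no rule finds their direction better than a coin toss. If the spectral density is of order $\exp(-|\rho\omega|^\gamma)$, the direction requires a signal-to-noise ratio of order $n^{\gamma}$ for $\gamma\le1$ and $n^{2-1/\gamma}$ for $\gamma\ge1$. Detection requires at most order $\sqrt{\log n}$. We find the exact limiting minimax risks for the direction and the location, and show that the maximizer of the likelihood ratio attains both. For the Gaussian covariance, the thresholds for detection, for consistent estimation of the change time, and for the direction have orders $1$, $n^{1/2}$ and $n^{3/2}$.

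## 1 Introduction

A test for a change in the mean is usually followed by a statement that the mean has risen or fallen. With weakly dependent data this second step costs nothing, since one can compare the averages at the two ends of the sample. This paper shows that under strong dependence it can be much harder than the test itself.

We use the fixed domain model of Keshavarz, Scott and Nguyen [7]. Let $G$ be a centred stationary Gaussian process with known covariance function $K$. We observe
$$
X_k=G(k/n)+\frac b2\,\zeta_t(k),\qquad k=1,\dots,n, \tag{1.1}
$$
where $\zeta_t(k)=-1$ for $k\le t$ and $\zeta_t(k)=1$ for $k>t$. The jump $b$ and its location $t$ are unknown.

The difficulty arises as follows. High-order differencing removes a very smooth process almost entirely, so the evidence for a jump lies in the high-order differences. The differences of a step alternate in sign, and moving the step by one sample nearly negates them. An upward jump at $t$ therefore resembles a downward jump at $t+1$. We determine exactly how much this costs.

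**Previous works.** The generalized likelihood ratio test (GLRT) is shown in [7] to detect jumps of order $n^{-\nu}\sqrt{\log n}$ under a Matérn covariance of smoothness $\nu$. Under the Gaussian covariance it detects jumps of order $(C_0n)^{-n/2}\sqrt{\log n}$, where $C_0$ is unspecified and no lower bound is given. Direction and location are not considered there.

Enikeeva et al. [2] find the sharp boundary for detecting a bump in a stationary time series, under assumptions that exclude fixed domain sampling. Verzelen et al. [13] give optimal detection and localization rates for independent noise. We know of no earlier minimax result on the direction in (1.1).

The closest phenomenon is cycle ambiguity in narrow-band time delay estimation, studied by Weiss and Weinstein [14]. There a high signal-to-noise ratio is needed to select the correct cycle of a carrier. A step has no carrier. In (1.1) the oscillation is created by the covariance and the grid, and for analytic covariances it depends on the whole observation window.

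Related features of smooth covariances appear in Stein's work on the screening effect [12] and in the flat limit of kernel matrices [1], where the number of points is fixed. Loh and Lam [8] give the exact factorization of the Gaussian covariance matrix used in [7].

Our proofs borrow Ingham's product construction [6], the inverse of a Cauchy matrix [10], Freud's integration by parts [3], and standard facts on orthogonal polynomials [11]. Viewing a scan statistic as a curve on a sphere goes back to Hotelling [5].

**Overview of main results.** Let $\lambda$ be the signal-to-noise ratio of the jump, defined in Section 2. Detection is always possible when $\lambda-\sqrt{2\log n}\to\infty$.

1. The direction is governed by a single number $\Gamma_n$, which we call the *gap*. For every infinitely smooth example below, if $\lambda/\Gamma_n\to x$, the minimax probability of reporting the wrong direction tends to
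$$
\tfrac12\,\mathbb P\Big(\sup_{0\le s\le1}|B_s|\ge x/2\Big),
$$
where $B$ is standard Brownian motion.

2. We compute the gap. Its exponent has two different forms, which meet where $K$ becomes analytic.

| Model | Gap $\Gamma_n$ |
|---|---|
| Matérn | $\asymp1$ |
| $\hat K\propto e^{-\lvert\rho\omega\rvert^\gamma}$, $\gamma<1$ | $\sim 2\gamma\pi^{-2}(\pi\rho n)^\gamma$ |
| Cauchy, $K(r)=(1+r^2/\rho^2)^{-1}$ | $\asymp n$ |
| $\hat K\asymp e^{-\lvert\rho\omega\rvert^\gamma}$, $\gamma>1$ | $\asymp n^{2-1/\gamma}$ |
| Gaussian, $K(r)=\sigma^2e^{-r^2/(2\rho^2)}$ | $\sim\rho n^{3/2}$ |

3. Under a super-exponential moment condition on the spectral density, with no regularity assumption, we express the gap through two prediction errors and find the exact limiting detection risk. For the Gaussian covariance this identifies $C_0$, removes the factor $\sqrt{\log n}$ and supplies the matching lower bound.

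**Structure of the paper.** Section 2 defines the risks and the estimator. Section 3 derives the risks from the gap, and Section 4 computes the gap. Section 5 discusses limitations. Appendix A contains the proofs, and Appendix B three auxiliary lemmas.

**Notation.** Throughout, $K(r)=\frac1{2\pi}\int e^{ir\omega}\hat K(\omega)\,d\omega$, where $\hat K\ge0$ is even, integrable and not almost everywhere zero. Then $\Sigma_n=[K((j-k)/n)]_{j,k=1}^n$ is invertible. On $\mathbb R^n$ we use
$$
\langle v,w\rangle=v^\top\Sigma_n^{-1}w,\qquad 
\|v\|=\langle v,v\rangle^{1/2}=\max_{p\ne0}\frac{p^\top v}{(p^\top\Sigma_np)^{1/2}}, \tag{1.2}
$$
and $\operatorname{dist}$ refers to this norm. Positive constants $c,C$ may depend on $K$ and on the parameter $\alpha$ below. We write $\asymp$ for two-sided bounds by such constants, and $\sim$ when the ratio tends to one. Finally, $\Delta v_t=v_{t+1}-v_t$, $\hat a(\theta)=\sum_ja_je^{ij\theta}$, and $[z^k]p$ is the coefficient of $z^k$ in $p$.

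## 2 Problem formulation and estimation algorithm

Fix $\alpha\in(0,1/2)$ and let $\mathcal C_{n,\alpha}=\{t:\alpha n<t<(1-\alpha)n\}$. The GLRT rejects $b=0$ for large values of $\max_t|Z_t|$, where
$$
Z_t=\langle\zeta_t,\boldsymbol X\rangle/\|\zeta_t\|.
$$
At the true location, $Z_t$ has variance one and mean $b\|\zeta_t\|/2$. We call $|b|\|\zeta_t\|/2$ the *signal-to-noise ratio* and put
$$
\Theta_n(\lambda)=\{(t,b):t\in\mathcal C_{n,\alpha},\ |b|\|\zeta_t\|/2\ge\lambda\}.
$$

**Definition 2.1.** With infima over all randomized procedures, the minimax risks of detection, direction and location are
$$
\begin{aligned}
R_n^{\rm det}(\lambda)&=\inf_T\Big\{\mathbb P_{b=0}(T=1)+\sup_{\Theta_n(\lambda)}\mathbb P(T=0)\Big\},\\
R_n^{\rm dir}(\lambda)&=\inf_{\hat S}\sup_{\Theta_n(\lambda)}\mathbb P(\hat S\ne\operatorname{sign}b),\qquad
R_n^{\rm loc}(\lambda)=\inf_{\hat t}\sup_{\Theta_n(\lambda)}\mathbb P(\hat t\ne t).
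\end{aligned}
$$

A union bound for the GLRT with threshold $\sqrt{2\log n}$ shows that, for every $K$,
$$
\lambda_n-\sqrt{2\log n}\to\infty\quad\Longrightarrow\quad R_n^{\rm det}(\lambda_n)\to0. \tag{2.1}
$$

Our estimator maximizes the likelihood over a slightly enlarged set of locations, which avoids a boundary effect:
$$
\hat t=\arg\max_{t\in\mathcal C_{n,\alpha/2}}|Z_t|,\qquad \hat S=\operatorname{sign}Z_{\hat t}. \tag{2.2}
$$

**Definition 2.2.** Let $y_t=(-1)^t\zeta_t$ and $u_t=y_t/\|y_t\|$. The *gap* is
$$
\Gamma_n=\max_t\|u_{t+1}-u_t\|^{-1}=\max_t\{2+2\operatorname{corr}(Z_t,Z_{t+1})\}^{-1/2},
$$
where $t,t+1\in\mathcal C_{n,\alpha}$.

The means $\lambda u_t$ and $\lambda u_{t+1}$ are jumps in opposite directions. Thus $\Gamma_n$ is the signal-to-noise ratio at which the closest such pair is one standard deviation apart.

## 3 Minimax risk of direction and location

The risks depend on three geometric properties, which Section 4 verifies.

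**Definition 3.1.** $K$ is *regular at scale* $\epsilon_n\in(0,1]$ if the following hold for every $\alpha$ and large $n$, uniformly over $s,t\in\mathcal C_{n,\alpha}$.

- (G1) $\|\Delta u_t\|\le C\epsilon_n$ and $\|\zeta_{t+1}\|\asymp\|\zeta_t\|$.
- (G2) $\operatorname{dist}(u_t,\mathbb Ru_s)\ge c\min(1,\epsilon_n|t-s|)$.
- (G3) If $\epsilon_n\to0$, then $\|\Delta^2u_t\|=o(\epsilon_n)$.

Properties (G1) and (G2) give $\Gamma_n\asymp1/\epsilon_n$.

**Theorem 3.1.** Let $K$ be regular at some scale.

(a) For large $n$ and $\delta\in(0,1)$, the estimator (2.2) finds both $t$ and $\operatorname{sign}b$ with probability at least $1-\delta$ on $\Theta_n(\lambda)$, provided that
$$
\lambda^2\ge C\{\Gamma_n^2\log(2/\delta)+\log n\}.
$$

(b) Suppose that $\Gamma_n^2/\log n\to\infty$ and $\lambda_n/\Gamma_n\to x\in[0,\infty]$. Then
$$
R_n^{\rm dir}(\lambda_n)\to\tfrac12\,\mathbb P\Big(\sup_{0\le s\le1}|B_s|\ge \frac x2\Big),\qquad
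R_n^{\rm loc}(\lambda_n)\to\mathbb P\Big(|B_1|\ge \frac x2\Big). \tag{3.1}
$$
For $x>0$, the estimator (2.2) attains both limits.

The proof is in Appendix A.1. For $0<x<\infty$, the classical series for Brownian exit probabilities writes the first limit as
$$
\frac12-\frac2\pi\sum_{k\ge0}\frac{(-1)^k}{2k+1}\exp\Big(-\frac{(2k+1)^2\pi^2}{2x^2}\Big).
$$
At $x=1$ this is about $0.495$. Errors of sign after a significant test, the "type S errors" of [4], are usually associated with low power. Here they occur while the power tends to one.

The same separation holds when alternatives are indexed by $|b|$, as in [7]. Put
$$
\beta_n=2\big/\min_{t\in\mathcal C_{n,\alpha}}\|\zeta_t\|.
$$

**Corollary 3.1.** Let $K$ be regular with $\Gamma_n^2/\log n\to\infty$. Consider the alternatives $t\in\mathcal C_{n,\alpha}$, $|b|\ge b_n$. The GLRT is consistent if $b_n/\beta_n-\sqrt{2\log n}\to\infty$. The minimax risk of the direction tends to $1/2$ if $b_n/(\beta_n\Gamma_n)\to0$, and to $0$ if $b_n/(\beta_n\Gamma_n)\to\infty$.

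**Remark 3.1.** There is no such separation in the increasing domain setting of [7]. There the eigenvalues of $\Sigma_n$ are bounded away from zero and infinity, so $\lambda\asymp|b|\sqrt n$. The average of the last $\lfloor\alpha n\rfloor$ observations minus that of the first $\lfloor\alpha n\rfloor$ has mean $b$ and variance $O(1/n)$. Its sign is consistent whenever $\lambda\to\infty$.

## 4 Size of the gap in fixed domain setting

The proofs for this section are in Appendix A.2. All statements about $\zeta_t$ are uniform in $t\in\mathcal C_{n,\alpha}$.

### 4.1 Sub-exponentially decaying spectral density

**Assumption 4.1.** We have $\hat K(\omega)\asymp e^{-Q(|\omega|)}$ on $\mathbb R$, where $Q(\omega)=\int_0^\omega L(v)\,dv/v<\infty$. The function $L\ge0$ is nondecreasing and regularly varying at infinity, with $L(\infty)\in(1,\infty]$ and $L(\omega)\log\omega=o(\omega)$.

The Matérn class corresponds to $L(\omega)=(2\nu+1)\omega^2/(1+\omega^2)$. The density $e^{-|\rho\omega|^\gamma}$ with $\gamma<1$ corresponds to $L(\omega)=\gamma(\rho\omega)^\gamma$.

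**Theorem 4.1.** Under Assumption 4.1, $K$ is regular at scale $1/L(\pi n)$, and
$$
\Gamma_n\asymp L(\pi n),\qquad\|\zeta_t\|^2\asymp\frac1{nL(\pi n)\hat K(\pi n)}.
$$
If also $L(\infty)=\infty$ and $\hat Ke^{Q}$ has a limit at infinity, then
$$
\Gamma_n\sim\frac{2}{\pi^2}L(\pi n),\qquad\|\zeta_t\|^2\sim\frac{\pi}{4nL(\pi n)\hat K(\pi n)}.
$$

The gap is thus set by the log-log slope of the spectrum at the Nyquist frequency $\pi n$. Within this class it is bounded exactly when $\hat K$ decays no faster than some power. For a Matérn covariance, Theorem 3.1(a) recovers the direction and the exact location once $|b|\ge Cn^{-\nu}\sqrt{\log(n/\delta)}$, which is the detection rate of [7].

### 4.2 Exponentially decaying spectral density

**Theorem 4.2.** If $\hat K(\omega)\asymp e^{-\rho|\omega|}$, then $K$ is regular at scale $1/n$, so $\Gamma_n\asymp n$. If $K(r)=\operatorname{sech}(\pi r/(2\rho))$, then $\Gamma_n\sim2\rho n/\pi$.

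The first statement covers the Cauchy covariance. The constant in the second agrees with the formula of Theorem 4.1 continued to $\gamma=1$.

### 4.3 Super-exponentially decaying spectral density

Let $\sigma_m^2=\operatorname{var}(X_{m+1}\mid X_1,\dots,X_m)$, which depends on $n$ through the spacing. Put
$$
r_n=\sigma_{n-1}/\sigma_{n-2}.
$$

**Theorem 4.3.** Suppose that $\int e^{|\omega|^{\gamma_0}}\hat K(\omega)\,d\omega<\infty$ for some $\gamma_0>1$. Then $r_n\to0$, $K$ is regular at scale $r_n/n$, and
$$
\Gamma_n\sim n/r_n.
$$
Moreover:

(a) For fixed $\lambda>0$ and a standard normal $\xi$,
$$
R^{\rm det}_n(\lambda)\to\min_{z\ge0}\{\mathbb P(|\xi|>z)+\mathbb P(|\xi+\lambda|\le z)\}.
$$
In particular, $R_n^{\rm det}(\lambda_n)\to0$ if and only if $\lambda_n\to\infty$.

(b) The change time $t/n$ can be estimated consistently, uniformly on $\Theta_n(\lambda_n)$, if and only if $\lambda_nr_n\to\infty$.

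(c) If $\hat K(\omega)\asymp e^{-|\rho\omega|^\gamma}$ with $\gamma>1$, then $r_n\asymp n^{1/\gamma-1}$.

The limit in (a) is the risk for a known location, so the search over locations costs nothing in detection. Locating the jump even roughly requires a signal-to-noise ratio beyond $1/r_n$. Finding its direction requires one $n$ times larger again.

**Gaussian covariance function.** Here all quantities are explicit.

**Corollary 4.1.** Let $K(r)=\sigma^2e^{-r^2/(2\rho^2)}$. Then $1/r_n\sim\rho\sqrt n$, $\Gamma_n\sim\rho n^{3/2}$, and
$$
\frac{\|\zeta_t\|}2\sim\frac{(\rho n)^{n-1}}{\sigma\sqrt{(n-1)!}}\binom{n-2}{t-1}\exp\Big(\frac{(1-2t/n)^2}{8\rho^2}\Big). \tag{4.1}
$$
Jumps with $|b|\ge b_n$ can be detected consistently if and only if $b_n/\beta_n\to\infty$. Furthermore,
$$
\beta_n=(C_0n)^{-n/2}\,n^{O(1)},\qquad C_0=e\rho^2\alpha^{-2\alpha}(1-\alpha)^{-2(1-\alpha)}.
$$

## 5 Discussion

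Smoothness makes smaller jumps detectable, but a detection then reveals less about the jump. Three limitations should be noted.

(a) As in the known-covariance results of [7], we assume that the samples are exact and that the covariance and the mid-level of the mean are known. Our lower bounds persist when less is known. For analytic covariances the relevant jumps are extremely small, and we have not studied rounding or measurement error.

(b) For the Cauchy covariance, and for $\gamma>1$ other than $2$, we have not evaluated the constant in front of the power of $n$. The limits (3.1) hold in these cases too, in terms of $\Gamma_n$.

(c) Spectra just on either side of exponential decay, such as $\exp(-|\omega|/\log|\omega|)$, are not covered.

# Appendices

## A Proofs

### A.1 Proofs for Section 3

**Proof of Theorem 3.1.** The estimator (2.2) selects the vector $\hat v\in\{\pm u_s:s\in\mathcal C_{n,\alpha/2}\}$ that maximizes $\langle v,\boldsymbol X\rangle$. By symmetry we may assume that $\boldsymbol X=\lambda'u_t+\boldsymbol G$, with $\lambda'\ge\lambda$ and $\boldsymbol G\sim N(0,\Sigma_n)$. For a unit vector $v$,
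$$
\langle v-u_t,\boldsymbol X\rangle=\langle v-u_t,\boldsymbol G\rangle-\tfrac12\lambda'\|v-u_t\|^2. \tag{A.1}
$$
Hence $v$ beats $u_t$ with probability at most $\exp(-\lambda'^2\|v-u_t\|^2/8)$. By (G2), for $J\ge0$,
$$
\mathbb P(|\hat t-t|>J)\le4\sum_{j>J}e^{-c\lambda'^2\epsilon_n^2j^2}+2ne^{-c\lambda'^2}. \tag{A.2}
$$
Also $\mathbb P(\hat v=-u_t)\le e^{-\lambda'^2/2}$. Taking $J=0$ proves (a).

*Upper bounds in (b).* Let $x>0$ and take any sequence of parameters in $\Theta_n(\lambda_n)$. By (G2) and (G3), $\|\Delta u_t\|\sim\|\Delta u_{t-1}\|$. Along a subsequence we therefore have $\lambda'\|\Delta u_t\|\to x'\in[x,\infty]$. Moreover $\lambda'^2/\log n\to\infty$.

If $x'=\infty$, the preceding bounds show that both errors vanish. Suppose $x'<\infty$. By (A.2), $\hat t-t$ is tight. For fixed $j$ we have $\|u_t+u_{t+j}\|\to2$, so $\mathbb P(\hat v=-u_{t+j})\to0$.

Let $w=\Delta u_t/\|\Delta u_t\|$. For fixed $j$, (G3) gives
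$$
\lambda'(u_{t+j}-u_t)=jx'w+o(1). \tag{A.3}
$$
With the standard normal variable $\xi=\langle w,\boldsymbol G\rangle$, (A.1) becomes
$$
\lambda'\langle u_{t+j}-u_t,\boldsymbol X\rangle=jx'\xi-j^2x'^2/2+o_{\mathbb P}(1).
$$
Thus, with probability tending to one, $\hat v=u_{t+j}$ where $j$ is the integer nearest to $\xi/x'$. The location is wrong when $j\ne0$, and the direction is wrong when $j$ is odd.

Represent $\xi$ as $B_1$. If $|B|$ stays below $x'/2$, then $j=0$. Otherwise, reflecting the path after its first visit to $\pm x'/2$ preserves its law and changes the parity of $j$. The limiting errors are therefore those in (3.1) with $x'$ in place of $x$. Both decrease in $x'$, which proves the upper bounds.

*Lower bounds in (b).* Let $0<x<\infty$, and let $t$ attain the maximum in Definition 2.2. Choose $J$ consecutive locations $t+j\in\mathcal C_{n,\alpha}$ that include $t$, and put the uniform prior on the means $\lambda_nu_{t+j}$.

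By (A.3), replacing these means by $\lambda_nu_t+jxw$ changes each law by $o(1)$ in total variation. In the new model a sufficient statistic has the law of $Y=jx+B_1$. The direction is determined by the parity of $j$.

The Bayes rule for $j$ picks the nearest mean, and its risk is $(1-1/J)\mathbb P(|B_1|\ge x/2)$.

For the parity, let $T$ be the first time at which $|B|=x/2$, and let $V=jx+B_T$. The variables $j$, $T$ and $\operatorname{sign}B_T$ are independent. So with probability $1-1/J$, independently of $T$, the point $V$ lies midway between two of the $J$ means. Given such a $V$ and a value $T\le1$, these two means are equally likely. By the strong Markov property, $Y$ carries no further information about them. Every rule for the parity therefore has risk at least $\frac12(1-1/J)\mathbb P(T\le1)$.

Let $n\to\infty$ and then $J\to\infty$. The case $x=0$ follows from monotonicity in $\lambda$ and the trivial bounds $R_n^{\rm dir}\le1/2$ and $R_n^{\rm loc}\le1$. ∎

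**Proof of Corollary 3.1.** The alternatives lie in $\Theta_n(b_n/\beta_n)$, which gives both positive statements. Let $t$ minimize $\|\zeta_t\|$, let $t'\in\mathcal C_{n,\alpha}$ be a neighbour of $t$, and put $\lambda=b_n\|\zeta_{t'}\|/2$. The means $\lambda u_t$ and $\lambda u_{t'}$ are opposite jumps of size at least $b_n$. By (G1), their distance is at most $Cb_n/(\beta_n\Gamma_n)$. When this tends to zero, so does the total variation distance between the two laws. ∎

### A.2 Proofs for Section 4

**Proof of Theorem 4.1.** Put $\ell=L(\pi n)$ and $I=e^{Q(\pi n)}/(n\ell)$. For the sharp statements we rescale $K$ so that $\hat Ke^Q\to1$.

*Step 1: the aliased density.* For $p\in\mathbb R^n$,
$$
p^\top\Sigma_np=\frac1{2\pi\ell I}\int_{-\pi}^{\pi}|\hat p(\pi+s)|^2h(s)\,ds,\qquad
h(s)=e^{Q(\pi n)}\sum_{m\in\mathbb Z}\hat K\big(n(\pi+s+2\pi m)\big). \tag{A.4}
$$
Fix $\ell_0>1$ such that $L(\omega)\ge\ell_0$ for large $\omega$. The two main terms of $h$ have frequencies of modulus $n(\pi\pm s)$. The others contribute at most $C\sum_{j\ge1}(2j)^{-\ell}\le C2^{-\ell}$.

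We have $L\le\ell$ on $[0,\pi n]$ and, by regular variation, $L\ge c\ell$ on $[\pi n/2,\pi n]$. Integrating $L(v)/v$ gives
$$
\begin{aligned}
h(s)&\le C(1-|s|/\pi)^{-\ell},&&|s|<\pi,\\
1/h(s)&\le Ce^{-c\ell|s|},&&|s|\le\pi/2,\\
1/h(s)&\le Ce^{-c\ell}\max(\pi-|s|,1/n)^{\ell_0},&&\pi/2\le|s|\le\pi.
\end{aligned} \tag{A.5}
$$
Under the additional hypotheses, regular variation also gives $h(x/\ell)\to H(x):=2\cosh(x/\pi)$ for every $x$.

*Step 2: upper bounds.* If a finitely supported sequence $\eta$ on $\mathbb Z$ extends $v\in\mathbb R^n$, then (1.2), (A.4) and the Cauchy–Schwarz inequality give
$$
\|v\|^2\le\frac{\ell I}{2\pi}\int_{-\pi}^{\pi}\frac{|\hat\eta(\pi+s)|^2}{h(s)}\,ds.
$$
Let $\eta$ equal $-1$ on $(-n,t]$ and $1$ on $(t,2n)$. Set $\eta(-n)=-1/2$, $\eta(2n)=1/2$, and $\eta=0$ elsewhere. Then
$$
(1-e^{i\theta})\hat\eta(\theta)=2e^{i(t+1)\theta}-\tfrac12(1+e^{i\theta})(e^{-in\theta}+e^{2in\theta}).
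$$
Hence $|\hat\eta(\pi+s)|$ is at most $1+C|s|$ for $|s|\le\pi/2$, and at most $C/\max(\pi-|s|,1/n)$ everywhere.

For $m=0,1,2$, the vector $\Delta^my_t$ has an extension with transform $\pm(1+e^{i\theta})^m\hat\eta(\theta)$. Since $|1+e^{i(\pi+s)}|\le|s|$ and $\ell_0>1$, (A.5) yields
$$
\|\Delta^my_t\|^2\le CI\ell^{-2m}. \tag{A.6}
$$
Under the additional hypotheses, dominated convergence improves this to
$$
\|\Delta^my_t\|^2\le(c_m+o(1))I\ell^{-2m},\qquad c_m=\frac1{2\pi}\int\frac{x^{2m}}{H(x)}\,dx. \tag{A.7}
$$
Here $c_0=\pi/4$ and $c_1=\pi^5/16$.

*Step 3: lower bounds.* For a real sequence $a$ supported on $|j|=o(n)$, define $p\in\mathbb R^n$ by
$$
p^\top v=\tfrac12\sum_j(-1)^{t+j}a_j(v_{t+j+1}-v_{t+j}).
$$
Then $|\hat p(\pi+s)|=\cos(s/2)|\hat a(s)|$. Consequently, for $1\le t+j<n$,
$$
p^\top y_{t+j}=a_j,\qquad p^\top\Sigma_np\le\frac1{2\pi\ell I}\int_{-\pi}^\pi|\hat a|^2h\,ds. \tag{A.8}
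$$
Take $\psi$ from Lemma B.2. Its degree is $o(n)$ by Assumption 4.1, and $\psi^2h\le Ce^{-\ell|s|}$ by (A.5). Define $\kappa$ by $\hat\kappa=\psi^2$. Since $\psi(0)=1$ and $|\psi'|\le C\ell$, we have $\kappa_0\ge c/\ell$.

The choice $a=\kappa$ in (A.8) and (1.2) gives $\|y_t\|^2\ge cI$. The choice $a_j=(d-j)\kappa_j$ has $a_d=0$, $a_0=d\kappa_0$ and $|\hat a|\le(|d|+C\ell)\psi$. It gives
$$
\operatorname{dist}(y_t,\mathbb Ry_{t+d})\ge c\sqrt I\,\frac{|d|}{|d|+\ell}.
$$
Together with (A.6), these bounds let us apply Lemma B.1 to $w_t=y_t/\sqrt I$. This proves regularity and the order estimates.

*Step 4: constants.* For $m\in\{0,1\}$, take $\hat a(s)=\psi(s)P(i\ell\sin s)$, where $P$ is a fixed real polynomial with the parity of $m$. Then $a$ is real, and $a_0=0$ if $m=1$. Define the real function $g$ by $\psi_\infty(x)P(ix)=i^mg(x)$. Dominated convergence gives
$$
\ell^{m+1}a_m\to\frac1{2\pi}\int x^mg\,dx,\qquad
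\limsup\ \ell^2I\,p^\top\Sigma_np\le\frac1{2\pi}\int g^2H\,dx.
$$
The measure $\psi_\infty^2H\,dx$ has exponential tails, so polynomials are dense in its $L^2$ space. Since $\psi_\infty>0$ almost everywhere, $g$ can approximate $x^m/H$ in $L^2(H\,dx)$. The resulting lower bounds match (A.7):
$$
\|y_t\|^2\sim c_0I,\qquad\operatorname{dist}(y_{t+1},\mathbb Ry_t)^2\sim c_1I\ell^{-2}.
$$
By (G1), the angle between $u_t$ and $u_{t+1}$ tends to zero. Hence $\|\Delta u_t\|\sim\sqrt{c_1/c_0}\,/\ell=\pi^2/(2\ell)$. ∎

**Proof of Theorem 4.2.** Put $a=\pi/(2\rho)$. The covariance $\operatorname{sech}(ar)$ has spectral density proportional to $\operatorname{sech}(\rho\omega)$, which is of order $e^{-\rho|\omega|}$. Comparable spectral densities give norms (1.2) that are equivalent uniformly in $n$. The hypotheses of Lemma B.1 survive such a change of norm, so it suffices to verify them for $K(r)=\operatorname{sech}(ar)$.

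*Step 1: the inverse.* With $x_j=e^{2aj/n}$, we have $(\Sigma_n)_{jk}=2\sqrt{x_jx_k}/(x_j+x_k)$. The Cauchy matrix $[1/(x_j+x_k)]$ has inverse $[A_jA_k/(x_j+x_k)]$, where $A_j=2x_j\prod_{l\ne j}(x_j+x_l)/(x_j-x_l)$; see [10]. Therefore
$$
(\Sigma_n^{-1})_{jk}=(-1)^{j+k}d_jd_k(\Sigma_n)_{jk},\qquad d_k=\prod_{l\ne k}\coth(a|l-k|/n).
$$
We may thus embed $(\mathbb R^n,\|\cdot\|)$ isometrically in $L^2(\mathbb P)$ by identifying the basis vector $e_k$ with $(-1)^kd_kG(k/n)$. The map $x\mapsto G(x)$ is a smooth curve of speed $a$ on the unit sphere of $L^2(\mathbb P)$. Also $e^{cn}\le d_k\le e^{Cn}$, and
$$
d_k/d_{k+1}=R(k/n),\qquad R(x)=\frac{\tanh(ax)}{\tanh(a(1-x))}.
$$
The function $R$ is strictly increasing, with $R(1/2)=1$.

*Step 2: the constant vector.* Let $p^\top\Sigma_np=1$ and $\phi(\omega)=\hat p(\omega/n)$. Then $\|\phi\|_{L^2[-1,1]}\le C$ and $|p_k|\le\|e_k\|=d_k$. All derivatives of $\phi$ are therefore bounded by $ne^{Cn}$. So on $[-1,1]$ the function $\phi$ is within $o(1)$ of its Taylor polynomial $\phi_n$ of degree $n$ at zero. Expansion in Legendre polynomials gives
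$$
|p^\top\mathbf 1|=|\phi_n(0)|\le(n+1)\|\phi_n\|_{L^2[-1,1]}\le Cn.
$$
By (1.2), $\|\mathbf 1\|\le Cn$.

*Step 3: summation.* Define smooth curves on $(0,1)$ by
$$
V_0=\frac G{1+R},\qquad V_1=\frac{(RV_0)'}{1+R},\qquad V_2=\frac{(RV_1)'-\frac12(RV_0)''}{1+R},
$$
and let $V=V_0+V_1/n+V_2/n^2$. Taylor's formula gives $V(x)+(RV)(x-1/n)=G(x)+O(n^{-3})$ on compact subsets of $(0,1)$. Hence $T_k=(-1)^kd_kV(k/n)$ satisfies
$$
T_k-T_{k-1}=e_k+O(d_kn^{-3}),\qquad k\in\mathcal C_{n,\alpha/2}.
$$
Let $\alpha n<t\le n/2$. Then $d_k\le d_t$ for $k\le t$, and $d_k\le e^{-cn}d_t$ for $k\le\alpha n/2$. Telescoping gives $\sum_{k\le t}e_k=T_t+O(d_tn^{-2})$. For $t>n/2$, telescoping from the right gives $\sum_{k>t}e_k=-T_t+O(d_tn^{-2})$.

Now $\zeta_t=\mathbf 1-2\sum_{k\le t}e_k=-\mathbf 1+2\sum_{k>t}e_k$. By Step 2, in both cases
$$
w_t:=y_t/(2d_t)=-V(t/n)+O(n^{-2}).
$$
Thus $\|w_t\|\asymp1$ and $\|\Delta^mw_t\|\le Cn^{-m}$ for $m=1,2$. Since $V/\|V\|\to G$ in $C^1$ on compact sets,
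$$
u_t-u_s=G(s/n)-G(t/n)+o(|t-s|/n).
$$
It follows that $\|u_t-u_s\|\asymp|t-s|/n$ and that $\langle u_s,u_t\rangle>0$ for large $n$. This gives the distance bound required by Lemma B.1. It also gives $\|\Delta u_t\|\sim a/n$. ∎

**Proof of Theorem 4.3.** Write $M=n-1$ and $r=r_n$. For polynomials $p,q$, let
$$
(p,q)=\frac1{2\pi}\int p(e^{i\omega/n})\overline{q(e^{i\omega/n})}\hat K(\omega)\,d\omega,\qquad |p|_K^2=(p,p).
$$
The orthonormal polynomials $\varphi_0,\dots,\varphi_M$ have real coefficients, and $\varphi_k$ has leading coefficient $1/\sigma_k$.

Put $p\cdot v=\sum_kv_{k+1}[z^k]p$. The variables $\xi_{k+1}=\varphi_k\cdot\boldsymbol X$ are independent with unit variance. We identify $v$ with $(\varphi_k\cdot v)_{k=0}^M$, which turns $\|\cdot\|$ into the Euclidean norm.

*Step 1: multiplication by $z$ is close to the identity.* Let
$$
\delta_n=\sup_{\deg p\le n}|(z-1)p|_K/|p|_K.
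$$
Apply Lemma B.3 to a fixed bounded set of positive measure on which $\hat K\ge c$. This gives $|p(e^{i\omega/n})|^2\le(C|\omega|)^{2n}|p|_K^2$ for $|\omega|\ge1$.

Fix $\gamma_1\in(1,\gamma_0)$. The supremum of $(C\omega)^{2n}e^{-\omega^{\gamma_0}}$ over $\omega\ge n^{1/\gamma_1}$ tends to zero. Frequencies $|\omega|\ge n^{1/\gamma_1}$ therefore carry a fraction $o(1)$ of $|p|_K^2$, uniformly in $p$. At the other frequencies, $|e^{i\omega/n}-1|\le n^{1/\gamma_1-1}$. Hence $\delta_n\to0$.

*Step 2: a resolvent formula.* Let $\boldsymbol\varphi=(\varphi_0,\dots,\varphi_{M-1})^\top$, and let $\mathbf e$ be the last basis vector of $\mathbb R^M$. Expanding each $(z-1)\varphi_k$ in the orthonormal basis gives
$$
(z-1)\boldsymbol\varphi(z)=N\boldsymbol\varphi(z)+r\varphi_M(z)\mathbf e,
$$
where the matrix $N$ has operator norm at most $\delta_n$, and $r\le\delta_n$. In particular $r\to0$.

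If $z_j$ is a zero of $\varphi_M$, then $\boldsymbol\varphi(z_j)\neq0$ is an eigenvector of $N$ with eigenvalue $z_j-1$. So $|z_j-1|\le\delta_n$. Define
$$
\Psi(x)=\prod_{j=1}^M(x+z_j),\qquad g(x)=(1+x+N)^{-1}\mathbf e.
$$
For $|1+x|>\delta_n$,
$$
P(x):=(-1)^M\sigma_M\big(-\boldsymbol\varphi(-x)/r,\ \varphi_M(-x)\big)=\Psi(x)\,(g(x),1).
$$
The function $P$ is a vector of polynomials. For each fixed $R>0$, the maximum principle therefore gives
$$
|P(x)|+\Big|\frac{P(x)-P(-1)}{1+x}\Big|\le C_R(R+\delta_n)^M\qquad\text{for }|1+x|\le R. \tag{A.9}
$$
Finally, polynomial division shows that for $\deg p\le M$,
$$
p\cdot y_t=2\,[x^{t-1}]\frac{p(-x)-p(1)}{1+x}-(-1)^tp(1). \tag{A.10}
$$

*Step 3: the saddle point.* For uniformity in $t$, it suffices to treat sequences with $t/n\to\tau\in(0,1)$. In the right half-plane, $M^{-1}\sum_j\log(x+z_j)\to\log(1+x)$ locally uniformly, together with all derivatives. As $\Psi$ is positive on $(0,\infty)$, there are real points $x_n\to x_*=\tau/(1-\tau)$ with $x_n\Psi'(x_n)/\Psi(x_n)=t$. Put
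$$
x=x_ne^{is},\qquad m(s)=e^{-its}\,\Psi(x)/\Psi(x_n),\qquad v=\tau(1-\tau).
$$
Taylor's formula gives $\log m(s)=-n(v+o(1))s^2/2+O(n|s|^3)$ near zero. Fix $s_0\in(0,\pi/2)$ so small that $|m(s)|\le e^{-cns^2}$ for $|s|\le s_0$. Define
$$
\mathcal I[\phi]=\frac1{2\pi}\int_{-s_0}^{s_0}\phi(s)\frac{x}{1+x}\,m(s)\,ds,\qquad \mathcal E[\phi]=\frac{\mathcal I[\phi]}{\mathcal I[1]}.
$$
Rescaling $s$ by $\sqrt n$ and using dominated convergence gives
$$
\mathcal I[1]\sim\frac\tau{\sqrt{2\pi nv}},\quad 
\mathcal E[s]=o(n^{-1/2}),\quad 
\mathcal E[s^2]\sim\frac1{nv},\quad 
\mathcal E[O(|s|^k)]=O(n^{-k/2}). \tag{A.11}
$$

Evaluate (A.10) by Cauchy's formula on $|x|=x_n$. The arc $s_0\le|s|\le\pi$ lies in a disc $|1+x|\le R$ with fixed $R<1+x_*$, while $\Psi(x_n)\ge(1+x_n-\delta_n)^M$. By (A.9), its contribution is exponentially small relative to $\Psi(x_n)x_n^{-t}$. The same holds for the terms containing $P(-1)$, by (A.9) with $R=1/2$, because $\Psi(x_n)x_n^{-t}\ge1$ for large $n$. Thus, for $j=0,1$,
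$$
y_{t+j}=\frac{2(-1)^M\Psi(x_n)}{\sigma_M\,x_n^{t+j}}\Big(-r\big\{\mathcal I[e^{-ijs}g]+O(e^{-cn})\big\},\ \ \mathcal I[e^{-ijs}]+O(e^{-cn})\Big). \tag{A.12}
$$
After normalization,
$$
u_{t+j}=\frac{(-1)^M(-rg_{t+j},\,1)}{\sqrt{1+r^2|g_{t+j}|^2}},\qquad 
g_{t+j}=\frac{\mathcal E[e^{-ijs}g]}{\mathcal E[e^{-ijs}]}+O(e^{-cn}). \tag{A.13}
$$

On the arc $|s|\le s_0$, we have $g(x)=\mathbf e/(1+x)+O(\delta_n)$, and likewise for the first two derivatives. Hence
$$
g_t=(1-\tau)\mathbf e+o(1). \tag{A.14}
$$
Set $\phi=g(x)-g(x_n)$ and $\chi=e^{-is}-1$. Then $\phi=-i(v\mathbf e+o(1))s+O(s^2)$ and $\chi=-is+O(s^2)$. By (A.11),
$$
g_{t+1}-g_t=\frac{\mathcal E[\phi\chi]-\mathcal E[\phi]\mathcal E[\chi]}{1+\mathcal E[\chi]}+O(e^{-cn})=-\frac{\mathbf e+o(1)}n.
$$
The denominator of $u_{t+j}$ in (A.13) changes by $O(r^2/n)$ between $j=0$ and $j=1$. Therefore
$$
\Delta u_t=(-1)^M\frac rn\big\{(\mathbf e,0)+o(1)\big\}, \tag{A.15}
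$$
uniformly in $t$. Summing gives $\|u_t-u_s\|\sim r|t-s|/n$, which tends to zero. Also $\|\zeta_{t+1}\|\asymp\|\zeta_t\|$ by (A.12). This proves (G1)–(G3) and $\Gamma_n\sim n/r$.

The same contour integral without the factor $x/(1+x)$ evaluates $[x^t]\Psi$. Comparison with (A.12) gives, for later use,
$$
\|\zeta_t\|\sim2\tau\,\big|[z^t]\varphi_M\big|. \tag{A.16}
$$

*Step 4: parts (a) and (b).* By (A.13), $|\mathbb E\xi_n|\ge\lambda(1-o(1))$ on $\Theta_n(\lambda)$. The tests $\mathbb 1(|\xi_n|>z)$ give the upper bound in (a). For the lower bound, put equal prior weights on the means $\pm\lambda u_t$ for one $t$. The likelihood ratio is $e^{-\lambda^2/2}\cosh(\lambda Z_t)$, so the Bayes risk is the stated minimum.

If $\lambda_nr\to\infty$, then (A.13) and (A.14) show that $1+\xi_{n-1}/(r\xi_n)$ is uniformly consistent for $t/n$. Suppose instead that $\lambda_nr$ is bounded along a subsequence. Let $s,t$ be the two ends of $\mathcal C_{n,\alpha}$. The means $\lambda_nu_s$ and $\lambda_nu_t$ then stay at bounded distance, so they cannot be distinguished consistently. This proves (b).

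*Step 5: part (c).* The number $\sigma_m$ is the least norm of a monic polynomial of degree $m$. So the order of $r$ is unchanged if we take $\hat K=e^{-Q}$ with $Q=|\rho\omega|^\gamma$.

Put $A=n^{1/\gamma}$. Lemma B.3 with $E=[-A,A]$ gives $|p(e^{i\omega/n})|^2\le(Cy)^{2n}|p|_K^2$ for $|\omega|=Ay\ge A$. At these frequencies $\hat K=e^{-n(\rho y)^\gamma}$. Splitting the integral at a large constant value of $y$ gives, for each fixed $k\ge0$,
$$
\int|\omega|^{2k}|p(e^{i\omega/n})|^2\hat K(\omega)\,d\omega\le C_kA^{2k}|p|_K^2. \tag{A.17}
$$
The case $k=1$ yields $r\le\delta_n\le CA/n$.

For the reverse bound, let $D=z\,d/dz$, $p=\varphi_M$ and $q=z\varphi_{M-1}$. Comparing leading coefficients gives $(Dp,q)=(\varphi_M',\varphi_{M-1})=M/r$ and $(p,Dq)=Mr$. Integration by parts, the Cauchy–Schwarz inequality and (A.17) give
$$
\frac Mn\Big(\frac1r-r\Big)=\Big|\frac1{2\pi}\int p\,\bar q\,Q'e^{-Q}\,d\omega\Big|\le CA^{\gamma-1}.
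$$
Hence $r\ge cn^{1/\gamma-1}$. ∎

**Proof of Corollary 4.1.** With $q=e^{-1/(\rho n)^2}$, we have $(\Sigma_n)_{jk}=\sigma^2q^{(j-k)^2/2}$. Write $(q)_m=\prod_{j=1}^m(1-q^j)$. The monic orthogonal polynomials for these moments are the Rogers–Szegő polynomials [11, Section 1.6]; see also [8]. They satisfy
$$
\sigma_m^2=\sigma^2(q)_m,\qquad [z^k]\,\sigma_m\varphi_m=(-\sqrt q)^{m-k}\frac{(q)_m}{(q)_k(q)_{m-k}}.
$$
Thus $r_n^2=1-q^{n-1}\sim1/(\rho^2n)$. The expansion $1-e^{-x}=xe^{-x/2+O(x^2)}$ gives, uniformly in $m\le n$,
$$
(q)_m=m!\,(\rho n)^{-2m}\exp\Big(-\frac{m^2}{4\rho^2n^2}+O(1/n)\Big).
$$
Substitution in (A.16) proves (4.1), and Stirling's formula gives the expression for $\beta_n$.

If $b_n/\beta_n\to\infty$, detection is consistent by Theorem 4.3(a). Otherwise, along a subsequence, a jump of size $b_n$ at the minimizer of $\|\zeta_t\|$ has bounded signal-to-noise ratio, and no test is consistent. ∎

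## B Auxiliary results

**Lemma B.1.** Let $w_t=a_ty_t$ with $a_t>0$ and $a_{t+1}\asymp a_t$. Suppose that for every $\alpha$, uniformly on $\mathcal C_{n,\alpha}$,
$$
\|w_t\|\asymp1,\qquad\|\Delta^mw_t\|\le C\epsilon_n^m\ \ (m=1,2),\qquad\operatorname{dist}(w_t,\mathbb Rw_s)\ge c\min(1,\epsilon_n|t-s|).
$$
Then $K$ is regular at scale $\epsilon_n$.

**Proof.** Property (G2) and the comparison of $\|\zeta_t\|$ with $\|\zeta_{t+1}\|$ are immediate. Also $\|\Delta u_t\|\le2\|\Delta w_t\|/\|w_t\|$. On $\{\|w\|\ge c\}$, the first two derivatives of $w\mapsto w/\|w\|$ are bounded independently of the dimension. If $\epsilon_n\to0$, Taylor expansion at $w_{t+1}$ therefore gives $\|\Delta^2u_t\|\le C\epsilon_n^2$. ∎

The next lemma is a periodic form of Ingham's construction [6].

**Lemma B.2.** For $\ell\ge1$ there is an even trigonometric polynomial $\psi$, with values in $[0,1]$ and degree at most $C\ell\log(2\ell)$, such that $\psi(0)=1$, $|\psi'|\le C\ell$, and
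$$
\psi(s)^2\le C(1-|s|/\pi)^{\ell}e^{-\ell|s|},\qquad|s|\le\pi.
$$
As $\ell\to\infty$, $\psi(x/\ell)$ converges pointwise to a function $\psi_\infty(x)$ that is positive almost everywhere.

**Proof.** Put $N=\lceil5\ell\rceil$, $m_j=\lceil N/j\rceil$, and
$$
\psi(s)=\cos^{2\lceil\ell\rceil}(s/2)\prod_{j=1}^N\Big(\frac{\sin(m_js/2)}{m_j\sin(s/2)}\Big)^2.
$$
The $j$th factor is the characteristic function of the difference of two independent uniform variables on $m_j$ consecutive integers. So $\psi$ is the characteristic function of an integer variable bounded by $C\ell\log(2\ell)$, with variance at most $C\ell^2$. This gives the bounds on the degree and on $\psi'$.

The $j$th factor is at most $\pi^2/(m_js)^2$, which is at most $e^{-2}$ when $j\le N|s|/(e\pi)$. Since $10>e\pi$, the product over $j$ is at most $e^2e^{-\ell|s|}$. Treating $|s|\le\pi/2$ and $|s|\ge\pi/2$ separately gives $\cos(s/2)\le(1-|s|/\pi)e^{|s|}$. These two estimates prove the bound on $\psi^2$.

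At $s=x/\ell$, the cosine factor tends to one. The factors with $j>J$ correspond to a total variance at most $C\ell^2/J$, so their product lies in $[1-Cx^2/J,1]$. Therefore
$$
\psi(x/\ell)\to\prod_{j\ge1}\Big(\frac{\sin(5x/(2j))}{5x/(2j)}\Big)^2,
$$
which vanishes only on a discrete set. ∎

The last lemma is an elementary inequality of Remez type; see [9] for much sharper results.

**Lemma B.3.** Let $0<A\le n$, and let $E\subset[-A,A]$ have measure $|E|>0$. For every polynomial $p$ of degree at most $n$ and every real $\omega$,
$$
|p(e^{i\omega/n})|^2\le\Big(\frac{4\pi e(|\omega|+A)}{|E|}\Big)^{2n}\frac2{|E|}\int_E|p(e^{iv/n})|^2\,dv.
$$

**Proof.** On a subset of $E$ of measure at least $|E|/2$, the integrand is at most twice its average. Choose $\omega_0<\dots<\omega_n$ in this subset with consecutive gaps at least $|E|/(4n)$. The points $z_j=e^{i\omega_j/n}$ satisfy
$$
|z_j-z_k|\ge\frac{|j-k|\,|E|}{2\pi n^2},\qquad|e^{i\omega/n}-z_k|\le\frac{|\omega|+A}n.
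$$
Apply Lagrange interpolation at these points, and use $\sum_{j=0}^n1/(j!(n-j)!)=2^n/n!\le(2e/n)^n$. ∎

## References

1. S. Barthelmé and K. Usevich. Spectral properties of kernel matrices in the flat limit. *SIAM J. Matrix Anal. Appl.* 42 (2021). arXiv:1910.14067.
2. F. Enikeeva, A. Munk, M. Pohlmann and F. Werner. Bump detection in the presence of dependency: Does it ease or does it load? *Bernoulli* 26 (2020). arXiv:1906.08017.
3. G. Freud. On the coefficients in the recursion formulae of orthogonal polynomials. *Proc. Roy. Irish Acad. Sect. A* 76 (1976).
4. A. Gelman and F. Tuerlinckx. Type S error rates for classical and Bayesian single and multiple comparison procedures. *Comput. Statist.* 15 (2000).
5. H. Hotelling. Tubes and spheres in $n$-spaces, and a class of statistical problems. *Amer. J. Math.* 61 (1939).
6. A. E. Ingham. A note on Fourier transforms. *J. London Math. Soc.* 9 (1934).
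7. H. Keshavarz, C. Scott and X. Nguyen. Optimal change point detection in Gaussian processes. *J. Statist. Plann. Inference* 193 (2018). arXiv:1506.01338.
8. W.-L. Loh and T.-K. Lam. Estimating structured correlation matrices in smooth Gaussian random field models. *Ann. Statist.* 28 (2000).
9. F. L. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz* 5 (1993).
10. S. Schechter. On the inversion of certain matrices. *Math. Tables Aids Comput.* 13 (1959).
11. B. Simon. *Orthogonal Polynomials on the Unit Circle, Part 1.* American Mathematical Society, 2005.
12. M. L. Stein. When does the screening effect hold? *Ann. Statist.* 39 (2011).
13. N. Verzelen, M. Fromont, M. Lerasle and P. Reynaud-Bouret. Optimal change-point detection and localization. *Ann. Statist.* 51 (2023).
14. A. J. Weiss and E. Weinstein. Fundamental limitations in passive time delay estimation, Part I: Narrow-band systems. *IEEE Trans. Acoust. Speech Signal Process.* 31 (1983).
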